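# Universal Termination of the Distributed Chase: Where RDFS and OWL-Horst Inference Make It Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quad-system distributes RDF triples over contexts, closes each context under a local semantics, and links the contexts by forall-existential bridge rules. Joseph, Kuper and Serafini showed that its distributed Skolem chase is finite if no triple generating context (TGC) lies on a cycle of the context dependency graph. They also noticed that RDFS inference can turn a finite chase into an infinite one. We ask when a set of bridge rules has a finite chase on *every* finite input, including inputs that redefine the built-in vocabulary. Without local inference this is undecidable, but local inference can make it decidable. Under RDFS the problem is 2EXPTIME-complete, for rules of any shape, if no strongly connected component of the dependency graph contains two TGCs. It becomes undecidable once two are allowed. Under OWL-Horst it is PTIME-complete for all bridge rules, and equivalent to termination under every local semantics given by Datalog rules. Throughout, triples are generalized and datatypes are ignored.

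## 1 Introduction

Quad stores keep each RDF triple together with a context, and often answer queries by forward chaining. Two kinds of rules take part. The rules of a *local semantics*, such as RDFS, work inside each context. *Bridge rules* (BRs) move knowledge between contexts and may create blank nodes. The operator of a store chooses the BRs and the local semantics, but the data may come from the open Web, where documents do redefine other people's vocabulary [13]. The operator therefore wants to know whether forward chaining stops on all data.

The answer depends on the local semantics. Consider the two BRs

$$r_1:\ c{:}(a,p,x)\to\exists y\ c{:}(y,q,x),\qquad r_2:\ c{:}(a,p,x)\to\exists y\ c{:}(x,q,y),$$

where $a,p,q$ are distinct URIs. Without local inference each of them always terminates, since neither produces a $p$-triple. Under RDFS only $r_1$ always terminates. Under OWL-Horst neither does.

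Joseph, Kuper and Serafini [1] observed this effect of RDFS. Their condition of *context acyclicity* avoids it by forbidding cycles through contexts in which blank nodes are created. The condition is sufficient but not necessary. An exact test may seem out of reach, since termination of the Skolem chase on all databases is undecidable [4], and the known decidable cases restrict the shape of the rules [8, 9].

We show that exact tests exist, and that the local inference is what makes them possible. Call the *width* of a set of BRs the largest number of TGCs on one closed walk of its context dependency graph. Context acyclicity is then width 0. Our results on termination of the distributed Skolem chase on all finite quad-graphs are the following.

1. Under RDFS, a set of width at most 1 terminates iff no Skolem symbol is nested in itself in the chase of one critical input. Deciding this is 2EXPTIME-complete, already for one context.
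2. Both hypotheses are needed. The problem is undecidable under RDFS at width 2, with two contexts. It is undecidable under the Simple and RDF semantics with one context.
3. Under OWL-Horst the problem is PTIME-complete, with no restriction on the BRs. The terminating sets are exactly those that terminate under every Datalog local semantics.

Section 2 fixes notation. Section 3 defines the problem, gives a normal form for the RDFS chase, and states the undecidability results. Section 4 treats width 1, and Section 5 treats OWL-Horst. Related work and conclusions follow in Sections 6 and 7. The longer reductions are in the appendix.

## 2 Quad-Systems and Local Semantics

We use the framework of [1]. A *quad* $c{:}(s,p,o)$ consists of a context $c$ and a generalized triple, in which any constant may stand in any position. A *quad-graph* is a set of quads. Blank nodes of the input count as constants. A *quad pattern* may also have variables in the positions $s,p,o$.

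**Bridge rules.** A BR $r$ has the form $body(r)\to\exists\vec y\ head(r)$, where body and head are finite nonempty sets of quad patterns. Its *frontier* consists of the variables that occur in both. The other head variables $\vec y$ are *existential*. We regard different BRs as having different variables. A *quad-system* is a finite quad-graph $Q$ together with a finite set $R$ of BRs. We write $\|R\|$ for the size of $R$.

Each existential variable $y$ has a Skolem symbol $f_y$, with one argument per frontier variable. *Terms* are built from constants with these symbols, and a term $f_y(\vec a)$ is a *null*. Constants have depth 0. A null has depth one more than its deepest argument, or depth 1 if it has none. A term is *cyclic* if it has a subterm $f_y(\vec a)$ with a proper subterm $f_y(\vec b)$. A term *occurs* in a context if it is a component of a quad of that context.

A *trigger* $(r,\vec a)$ *fires* in a quad-graph $I$ if some assignment maps $body(r)$ into $I$ and the frontier to $\vec a$. Its output $r[\vec a]$ is $head(r)$ with $\vec a$ in place of the frontier and $f_y(\vec a)$ in place of each existential $y$.

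**Local semantics.** A *local semantics* is a finite set of axiomatic triples together with a finite set of Datalog rules on triples. We omit datatypes and side conditions on literals, and keep finitely many container axioms. The Simple semantics has no rules. Write sp and sc for `subPropertyOf` and `subClassOf`. RDFS [11] has the following rules.

- **(R1)** $(s,p,o)$ yields $(p,\mathrm{type},\mathrm{Property})$, $(s,\mathrm{type},\mathrm{Resource})$ and $(o,\mathrm{type},\mathrm{Resource})$.
- **(R2)** $(s,p,o)$ and $(p,\mathrm{domain},k)$ yield $(s,\mathrm{type},k)$. Likewise, $(s,p,o)$ and $(p,\mathrm{range},k)$ yield $(o,\mathrm{type},k)$.
- **(R3)** $(s,p,o)$ and $(p,\mathrm{sp},q)$ yield $(s,q,o)$.
- **(R4)** sp and sc are transitive, and $(s,\mathrm{type},k)$ and $(k,\mathrm{sc},l)$ yield $(s,\mathrm{type},l)$.
- **(R5)** $(t,\mathrm{type},\mathrm{Property})$ yields $(t,\mathrm{sp},t)$. Four further rules lead from $(t,\mathrm{type},k)$ to $(t,k',t)$ or $(t,k',k'')$, for fixed URIs $k,k',k''$.

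The RDF semantics has only the first conclusion of (R1). OWL-Horst [12] extends RDFS by further Datalog rules. Of these we use only the symmetry of `sameAs`.

The *distributed chase* $dChase(Q,R)$ is the least quad-graph that contains $Q$, is closed under the local semantics in each context of $Q$ or $R$, and contains the output of every trigger that fires in it. This is the union of the dChase sequence of [1].

**Context dependencies.** The *context dependency graph* of $R$ has an edge from each body context of a BR to each head context of that BR. A *TGC* is a context $c$ such that some head pattern $c{:}(s,p,o)$ contains an existential variable. Reachability includes paths of length 0.

**Definition 1 (Width).** The *width* of $R$ is the largest number of distinct TGCs on a closed walk of positive length in its context dependency graph, or 0 if there is no such walk.

Thus $R$ has width at most 1 iff no strongly connected component contains two TGCs.

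## 3 Universal Termination of Bridge Rules

**Definition 2.** $R$ is *universally terminating* under a local semantics if $dChase(Q,R)$ is finite for every finite quad-graph $Q$.

A context that $R$ does not mention has a finite closure and affects nothing else, so we disregard such contexts. Note that a dChase is finite iff its terms have bounded depth.

Let $K$ consist of the constants of $R$, those of the local semantics, and a fresh URI $\top$. The *critical quad-graph* contains all triples over $K$ in every context. Let $I^*$ be its dChase. The first lemma is Marnette's argument [3].

**Lemma 1.** $R$ is universally terminating iff $I^*$ is finite.

*Proof.* Replace each constant outside $K$ by $\top$, also inside nulls. By induction on derivations, this maps any $dChase(Q,R)$ into $I^*$. It preserves depth, so all dChases are finite if $I^*$ is. The converse is trivial. ∎

**A normal form for RDFS.** Write $s\le_c o$ for the quad $c{:}(s,\top,o)$. Consider the following rules, for each context $c$.

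- **(N1)** $c{:}(s,p,o)$ yields $s\le_c o$ and $o\le_c p$. It also yields $t\le_c t$ and $t\le_c\top$ for each $t\in\{s,p,o\}$.
- **(N2)** $\le_c$ is transitive.
- **(N3)** $c{:}(s,p,o)$ and $p\le_c q$ yield $c{:}(s,q,o)$.

A term $t$ is *$c$-top* if $\top\le_c t$. Every quad-graph closed under these rules has the following property.

> $(\ast)$ If $s\le_c o$ and $p$ is $c$-top, then $c{:}(s,p,o)$ holds. In particular, every triple of $c$-top terms holds in $c$.

To *collapse* a BR is to replace every constant in its triple patterns by $\top$. Let $J$ be the least quad-graph that contains each $c{:}(\top,\top,\top)$ and is closed under (N1)–(N3) and the collapsed BRs. Whenever we work in $J$, BRs are understood to be collapsed.

**Lemma 2.** Under RDFS, the following hold.

1. Replacing every constant by $\top$ maps any $dChase(Q,R)$ into $J$.
2. $J\subseteq I^*$.

Hence $R$ is universally terminating iff $J$ is finite. Also, $I^*$ contains a cyclic term iff $J$ does.

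*Proof.* (1) Input triples and axioms become $(\top,\top,\top)$, and BRs become collapsed BRs. Any triple with a constant predicate becomes a statement $s\le_c o$. So (R1) and (R5) follow from (N1), rule (R3) becomes (N3), and (R4) becomes (N2). The premises of (R2) give $s\le_c o\le_c p\le_c k$, and both conclusions follow by (N2).

(2) Fix a context of $I^*$ and drop it from the notation. It contains $(k,\mathrm{sp},k')$ for all $k,k'\in K$. By (R3), therefore, $(s,k,o)$ is equivalent to $s\le o$ for every $k\in K$. Now (R4) gives (N2), and (R3) gives (N3).

By (R1) and transitivity, each term $t$ occurring in the context satisfies $t\le k$ for all $k\in K$. In particular $(t,\mathrm{type},\mathrm{Property})$ holds, so $t\le t$ by (R5). Suppose $(s,p,o)$ holds. From $p\le\top$ and (N3) we get $s\le o$. From $p\le p$ we get $(p,\mathrm{range},p)$, so $o\le p$ by (R2). This proves (N1).

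Next, constants are interchangeable. Suppose $(s,p,o)$ holds and has a component in $K$. Obtain $(s',p',o')$ by changing such components to any members of $K$. Since $s\le o\le p\le p'$, the term $p'$ is top. Since $s'\le s\le o\le o'$, property $(\ast)$ gives $(s',p',o')$. It follows that $I^*$ is closed under the collapsed BRs, so it contains $J$. ∎

**Example 1.** The BR $r_1$ of the introduction collapses to $\top\le_c x\to\exists y\ y\le_c x$. The null $f_y(\top)$ is not $c$-top, so it is the only null in $J$. The BR $r_2$ collapses to $\top\le_c x\to\exists y\ x\le_c y$. Every null it creates is $c$-top, so $J$ is infinite. Four triples suffice to make $r_2$ diverge under RDFS: $(a,p,b)$, $(p,\mathrm{sp},\mathrm{sc})$, $(q,\mathrm{sp},\mathrm{sc})$ and $(\mathrm{sc},\mathrm{sp},p)$.

The normal form alone does not give decidability.

**Theorem 1.** Universal termination is undecidable

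1. under RDFS, for sets of BRs of width 2 with two contexts;
2. under the Simple and RDF semantics, for sets of BRs with one context.

*Proof (sketch).* We reduce from termination of the Skolem chase on all databases [4], representing each relational atom by fresh nulls. Part 2 is ordinary reification. In part 1 the obstacle is $(\ast)$: nulls that become $c$-top lose all their structure in $c$. We use $c$ to attach an atom to its arguments, and keep the identity of the atom in a second context, where no null becomes top. The full proof is in Appendix A. ∎

## 4 Width One under RDFS: A Decidable Class

In this section the local semantics is RDFS. We show that at width at most 1 a single cyclic term can be pumped. The first lemma describes how nulls travel.

**Lemma 3.** Let $y$ be an existential variable of $r$.

1. If $f_y(\vec a)$ occurs in context $e$ of $J$, then $(r,\vec a)$ fires in $J$, and $e$ is reachable from a context in which $y$ occurs in $head(r)$.
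2. If $f_y(\vec a)$ is a proper subterm of a null of a BR $r'$ that occurs in $J$, then some body context of $r'$ is reachable from a context in which $y$ occurs in $head(r)$.

*Proof.* (1) Use induction on derivations. Rules (N1)–(N3) bring no new null into a context. A trigger puts into its head contexts only $\top$, its own nulls, and frontier values, and the latter already occur in its body contexts.

(2) The null $f_y(\vec a)$ is a subterm of an argument $b$ of the larger null. By (1), $b$ occurs in a body context $e$ of $r'$. If $b=f_y(\vec a)$, apply (1). Otherwise, induction on depth gives a path to a body context of the BR that created $b$. That context has an edge to every head context of the same BR, and by (1) one of these reaches $e$. ∎

For a set $U$ of contexts, let $J_U$ be the set of quads of $J$ whose context is in $U$. A map $\varphi$ on terms *commutes at* a trigger $(r,\vec a)$ if $\varphi(f_y(\vec a))=f_y(\varphi(\vec a))$ for all existential variables $y$ of $r$.

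**Lemma 4.** Let $U$ be closed under predecessors in the context dependency graph, and let $\varphi(\top)=\top$. Suppose that, for every trigger $(r,\vec a)$ that fires in $J$ and at which $\varphi$ does not commute, $\varphi$ maps the quads of $r[\vec a]$ with context in $U$ into $J$. Then $\varphi(J_U)\subseteq J_U$.

*Proof.* Use induction on the derivation of a quad of $J_U$. Its premises lie in $J_U$, so their images lie in $J$. Since $\varphi$ fixes $\top$, it preserves the initial quads and the instances of (N1)–(N3). Suppose the quad belongs to $r[\vec a]$. If $\varphi$ commutes at $(r,\vec a)$, then $(r,\varphi(\vec a))$ fires in $J$ and has output $\varphi(r[\vec a])$. Otherwise the hypothesis applies. ∎

**Lemma 5.** If $R$ has width at most 1 and a cyclic term occurs in $J$, then $J$ is infinite.

*Proof.* By Lemma 3(1), subterms of terms occurring in $J$ also occur in $J$. So some $t=g(\vec a)$ with a proper subterm $g(\vec b)$ occurs in $J$. Let $g=f_y$, where $y$ belongs to the BR $r$.

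By Lemma 3(2), $y$ occurs in a head context $c$ of $r$ from which a body context of $r$ is reachable. Thus $c$ is a TGC on a closed walk, and $t$ occurs in $c$. Let $S$ be the strongly connected component of $c$. By the width assumption, $c$ is the only TGC in $S$. Let $U$ be the set of contexts from which $c$ is reachable.

A BR with a head context in $U$ has all its body contexts in $U$. Call it *inner* if one of them is in $S$, and *outer* otherwise. We use the same words for its nulls. The BR $r$ is inner. We need two observations.

- **(a)** *Within $U$, the existential variables of an inner BR occur only in $c$.* Indeed, its head contexts in $U$ are reachable from $S$, so they lie in $S$, where $c$ is the only TGC.
- **(b)** *Every null occurring in $J_U$ is inner or outer, and its arguments occur in $J_U$. If it is outer, it has no inner subterm.* The first sentence follows from Lemma 3(1). By that lemma and (a), inner nulls do not occur in $U\setminus S$. The frontier values of an outer BR do occur there, so each is $\top$ or an outer null. Induction on depth finishes the argument.

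*Pruning.* For $m\ge0$, define $\kappa_m$ as follows. It sends outer nulls and all terms of depth at most $m$ to $\top$. It sends any other null $f(\vec u)$ to $f(\kappa_m(\vec u))$.

Consider a firing trigger with a head context in $U$ at which $\kappa_m$ does not commute. Either its BR is outer or its nulls have depth at most $m$. In both cases $\kappa_m$ sends all its nulls and all its frontier values to $\top$. Its output is thus mapped to initial quads. By Lemma 4, $\kappa_m(J_U)\subseteq J_U$.

Now form a digraph on $\top$ and the variables of $head(r)$. For each head pattern $c{:}(s,p,o)$, it has an edge from $s$ to $o$ and an edge from $o$ to $p$. Call an existential variable of $r$ *high* if it is reachable from $\top$ or from a frontier variable, and *low* otherwise. By (N1), the edges become $\le_c$-statements whenever $r$ fires.

*Case 1: $y$ is high.* By (b), an argument of $t$ that contains $g(\vec b)$ is inner. Let $m+1$ be the greatest depth of an inner argument of $t$, and put $t'=\kappa_m(t)$. Then $t'$ occurs in $J_U$ and has outermost symbol $g$. Each of its arguments is $\top$ or an inner null $f(\top,\dots,\top)$, and at least one is of the second kind.

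Let $v$ be any $c$-top term. Let $\sigma_v$ fix $\top$, send every inner null $f(\top,\dots,\top)$ to $v$, and commute with the outermost symbol on all other nulls. It can fail to commute only at triggers of inner BRs whose frontier values are all $\top$. Consider the output of such a trigger. By (a), its triples in $U\setminus\{c\}$ are $(\top,\top,\top)$. Its triples in $c$ are mapped to triples over $\{\top,v\}$, which hold by $(\ast)$. So Lemma 4 applies.

Hence $\sigma_v(t')$ occurs in $J$. This term is $g(\vec v)$, where every entry of $\vec v$ is $\top$ or $v$, and some entry is $v$. By Lemma 3(1), $(r,\vec v)$ fires. All its frontier values are $c$-top and $y$ is high, so $g(\vec v)$ is $c$-top by (N2). We have turned an arbitrary $c$-top term into a deeper one. Starting from $\top$, we obtain infinitely many terms.

*Case 2: $y$ is low.* Let $m+1$ be the depth of $g(\vec b)$. Put

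$$u_0=\kappa_m(g(\vec b))=g(\top,\dots,\top),\qquad u_1=\kappa_m(t)=g(\vec a').$$

By (b), the nulls on the branch from $t$ down to $g(\vec b)$ are inner. They are deeper than $m$, so none is pruned. Thus $u_0$ is a proper subterm of $u_1$. Both occur in $J_U$, and $r[\vec a']\subseteq J$.

Define $\sigma$ on the nulls of the trigger $(r,(\top,\dots,\top))$ by

$$\sigma(f_z(\top,\dots,\top))=\begin{cases}f_z(\vec a')&\text{if $z$ is low,}\\ \top&\text{if $z$ is high.}\end{cases}$$

Let $\sigma$ fix $\top$ and commute with the outermost symbol on all other nulls. To apply Lemma 4 we need only check this one trigger, and by (a) only its patterns $c{:}(s,p,o)$.

Let $\theta$ be the assignment that produces $r[\vec a']$. Let $\theta'$ agree with $\theta$ on low variables and have value $\top$ elsewhere. We must show that $c{:}(\theta's,\theta'p,\theta'o)$ is in $J$. Note that predecessors of low variables in the digraph are low variables.

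- If $p$ is low, then so are $o$ and $s$, and the quad belongs to $r[\vec a']$.
- If $p$ is not low but $o$ is, then $s$ is low. The quad is $\theta s\le_c\theta o$, which holds by (N1).
- If neither is low, the quad is $\theta's\le_c\top$. Here $\theta's$ is $\top$ or $\theta s$, so it holds by (N1).

So $\sigma(J_U)\subseteq J_U$, and $\sigma(u_0)=u_1$. All the terms $u_i=\sigma^i(u_0)$ therefore occur in $J$. The map $\sigma$ commutes with the outermost symbol of every term of depth at least 2. Hence, if a null $u$ is a proper subterm of $u'$, then $\sigma(u)$ is a proper subterm of $\sigma(u')$. By induction, each $u_i$ is a null and a proper subterm of $u_{i+1}$. So $J$ is infinite. ∎

**Theorem 2.** Under RDFS, the following hold for sets $R$ of BRs of width at most 1.

1. $R$ is universally terminating iff no cyclic term occurs in $J$, or equivalently in $I^*$. In that case, every term of every dChase has depth at most the number $n$ of existential variables of $R$.
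2. Deciding universal termination is 2EXPTIME-complete. Hardness holds for one context.

*Proof.* (1) A term that is not cyclic has depth at most $n$. So if $J$ has no cyclic term, Lemma 2(1) gives the depth bound and universal termination. The converse follows from Lemmas 5 and 2(2).

(2) Skolem symbols have arity at most $\|R\|$. Over $k$ constants, the number of terms of depth at most $n$ is therefore at most

$$(k+\|R\|)^{2^{\mathrm{poly}(\|R\|)}}.\tag{$\dagger$}$$

Compute $J$ in rounds, trying all assignments for all rules, until a fixpoint is reached or a cyclic term appears. By $(\dagger)$ with $k=1$, the number of rounds and the cost of each round are at most doubly exponential. Hardness is proved in Appendix B. ∎

## 5 OWL-Horst and Arbitrary Local Semantics

For a variable $x$ of a BR, let $B(x)$ and $H(x)$ be the sets of contexts in which $x$ occurs in the body and in the head. For an existential variable $y$, let $Move(y)$ be the least set of contexts such that

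- $H(y)\subseteq Move(y)$, and
- for every frontier variable $x$, if $B(x)\subseteq Move(y)$ then $H(x)\subseteq Move(y)$.

The *flow graph* of $R$ has the existential variables as vertices. It has an edge from $y$ to $y'$ if the BR of $y'$ has a frontier variable $x$ with $B(x)\subseteq Move(y)$. This is the graph that defines joint acyclicity [6], with contexts in place of predicate positions.

**Theorem 3.** Let $L$ be OWL-Horst, or any local semantics that contains RDFS and the symmetry rule for `sameAs`. For every set $R$ of BRs, the following are equivalent.

1. $R$ is universally terminating under $L$.
2. $R$ is universally terminating under every local semantics in the sense of Section 2.
3. The flow graph of $R$ is acyclic.

Deciding these conditions is PTIME-complete, and hardness holds at width at most 1.

*Proof.* (3)⇒(2). Local rules bring no new null into a context. By induction on derivations, a null $f_y(\vec a)$ therefore occurs only in contexts of $Move(y)$. If it is an argument of a null $f_{y'}(\vec b)$, there is thus an edge from $y$ to $y'$. Acyclicity bounds the depth by the number of existential variables.

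(2)⇒(1) is trivial.

(1)⇒(3). Consider $I^*$ under $L$. The proof of Lemma 2(2) used only that each context is closed under RDFS and contains all triples over $K$. So (N1)–(N3) hold, and all constant predicates agree with $\le_c$. If $t$ occurs in $c$, then $t\le_c\top$, that is, $c{:}(t,\mathrm{sameAs},\top)$. By symmetry, $t$ is $c$-top. By $(\ast)$, each context thus contains all triples over the terms that occur in it.

Consequently, suppose $x$ is a frontier variable and $t$ occurs in all contexts of $B(x)$. Then the BR of $x$ fires with $x$ mapped to $t$ and every other body variable mapped to $\top$. It follows that each null $f_y(\vec a)$ of $I^*$ occurs in all contexts of $Move(y)$. It also follows that, for each edge from $y$ to $y'$, this null is an argument of some null $f_{y'}(\vec b)$ of $I^*$. Every $f_y(\top,\dots,\top)$ occurs in $I^*$, so a cycle yields terms of unbounded depth.

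Condition (3) can be tested in polynomial time. For hardness, take the PTIME-complete problem of whether a propositional atom $z$ follows from an atom $s$ by given implications $a\wedge b\to e$. Use one context per atom, one further context $out$, and the BRs

$$a{:}(x,x,x),\ b{:}(x,x,x)\to e{:}(x,x,x)\quad\text{for each implication,}$$
$$z{:}(x,x,x)\to\exists y\ s{:}(y,y,y),\ out{:}(x,x,x).$$

The only TGC is $s$. The atoms in $Move(y)$ are exactly those that follow from $s$. So the flow graph has a loop iff $z$ follows. ∎

The terminating sets of Theorems 2 and 3 include all context acyclic sets. They keep the upper bounds that [1] proves for that class.

**Corollary 1.** Suppose $R$ is universally terminating under OWL-Horst, or has width at most 1 and is universally terminating under RDFS. Under the respective semantics, computing the dChase and evaluating a boolean conjunctive query on it is in PTIME in data complexity and in 2EXPTIME in combined complexity.

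*Proof.* In both cases the depth is at most the number of existential variables, so $(\dagger)$ bounds the number of terms. Evaluate the rules and the query by trying all assignments. ∎

## 6 Related Work

**Contexts and RDF reasoning.** Quad-systems, the dChase, TGCs and context acyclicity are due to Joseph, Kuper and Serafini [1]. Their example of divergence under RDFS prompted our question. The later safe, msafe and csafe classes [2] give more liberal sufficient conditions for a finite chase. Hogan, Harth and Polleres [13] observed that a few triples about the built-in vocabulary make ter Horst's rules derive all triples. The implication (1)⇒(3) of Theorem 3 rests on the same phenomenon.

**Termination of existential rules.** The critical instance is due to Marnette [3], and the undecidability result we reduce from is due to Gogacz and Marcinkowski [4]. Universal termination of the Skolem chase is decidable for guarded rules [8] and sticky rules [9]. Larroque and Manière [10] recently showed that decidable query entailment does not by itself make termination decidable. Our positive results need no condition on the joins of a rule. We know of no earlier exact test for termination under RDFS.

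**Acyclicity conditions.** The absence of cyclic terms from the critical chase is *model-faithful acyclicity*, introduced by Cuenca Grau et al. [5] as a sufficient condition. Theorem 2 shows that it is also necessary under RDFS at width at most 1. Pumping a cyclic term also underlies the sufficient tests for non-termination in [15]. The point of Lemma 5 is that in our setting the existence of any cyclic term is enough.

Checking model-faithful acyclicity is 2EXPTIME-complete for general rules [5]. Our lower bound needs its own encoding, because RDFS merges all constant predicates of the critical quad-graph. (The introduction of [5] mentions an EXPTIME bound for bounded arity. By Theorem 2, such a bound cannot cover arbitrary ternary rules.) The device in Appendix B of giving each term a private computation is borrowed from [4].

## 7 Summary and Conclusion

The table gives the complexity of deciding universal termination for the four local semantics named in [1]. The column for width 0 is from [1].

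| Local semantics | Width 0 | Width at most 1 | Width at most 2, or unrestricted |
|---|---|---|---|
| Simple, RDF | always terminates | undecidable | undecidable |
| RDFS | always terminates | 2EXPTIME-complete | undecidable |
| OWL-Horst | always terminates | PTIME-complete | PTIME-complete |

Going down the table, fewer sets of BRs terminate, and those that do become easier to recognize. Under RDFS the boundary of decidability lies exactly one TGC beyond context acyclicity.

The results have two limits. First, we quantify over all finite quad-graphs and do not stop the chase at an inconsistency. For restricted inputs our criteria remain sufficient, but we do not claim that they are necessary. Second, Theorem 1(1) uses all four edges between its two contexts, and we have not classified the sparser graphs of width 2.

## A Proofs of Section 3

In both appendices, $\Sigma$ is a finite set of ordinary existential rules. The rules have no constants, their bodies and heads are nonempty, and their predicates have positive arity.

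Call a triple $(s,o,o)$ an *arc* from $s$ to $o$. Our RDFS reductions use only patterns of this form. For a set $E$ of arcs, let $G(E)$ be the closure of $E\cup\{(\top,\top,\top)\}$ under (N1)–(N3). Its terms are $\top$ and the endpoints of the arcs of $E$.

**Lemma 6.** Every arc of $G(E)$ belongs to $E$ or ends at a term that is reachable from $\top$ in $E$.

*Proof.* On the terms of $G(E)$, write $s\preceq o$ if $o$ is reachable in $E$ from $s$ or from $\top$. This is a preorder, and $t\preceq\top$ for all $t$. Let $G'$ consist of the triples $(s,p,o)$ such that

- $s\preceq o$ and $\top\preceq p$, or
- $E$ has an arc from $s$ to $o$, and $o\preceq p$.

Then $(s,\top,o)\in G'$ iff $s\preceq o$. Every triple of $G'$ satisfies $s\preceq o\preceq p$, and both conditions are upward closed in $p$. So $G'$ is closed under (N1)–(N3), and it contains $G(E)$. Taking $p=o$ gives the claim. ∎

For $N\ge3$, let $\Gamma$ be the directed cycle $1\to2\to\dots\to N\to1$ with the extra arc $N\to2$. It is strongly connected and has no loops. We take $N$ linear in the number of predicate positions, and large enough for the assignments below.

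**Lemma 7.** The only homomorphism from $\Gamma$ to itself is the identity.

*Proof.* The two simple cycles have lengths $N$ and $N-1$. So every closed walk of length $N$ runs once around the long cycle, and a homomorphism is a rotation. It must fix $N$, the only vertex of out-degree 2. ∎

**Proof of Theorem 1.** It is undecidable whether the Skolem chase of a given $\Sigma$ is finite on all databases [4]. By [3], this holds iff $A$ is finite, where $A$ is the Skolem chase of $\Sigma$ on the database of all atoms $P(\top,\dots,\top)$.

*Part 1.* Assign distinct vertices $\pi(P,i)$ of $\Gamma$ to the predicate positions $(P,i)$. Encode an atom $P(v_1,\dots,v_k)$ by

- a copy of $\Gamma$ in context $d$, on fresh variables $m_1,\dots,m_N$, called *ports*;
- a loop in $d$ at each $v_i$;
- arcs in both directions in context $c$ between $m_{\pi(P,i)}$ and $v_i$.

Obtain $R$ by encoding every atom of every rule of $\Sigma$, with the ports in heads existential. Each rule keeps its frontier, and we keep the Skolem symbols of its original existential variables. The set $R$ has width 2. By Lemma 2, it suffices to show that $J$ is finite iff $A$ is.

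The atoms whose encodings can be matched in $J$ include all $P(\top,\dots,\top)$ and are closed under the skolemized rules of $\Sigma$. So every term of $A$ occurs in $J$, and $J$ is infinite if $A$ is.

For the converse, call the terms of $A$ *elements*. For each trigger that fires in $A$, take the output of the corresponding trigger of $R$. Let $E_c$ and $E_d$ be the sets of arcs so obtained in the two contexts. Let $M$ consist of $G(E_c)$ in $c$ and $G(E_d)$ in $d$. If $A$ is finite, so is $M$. We show that $M$ is closed under $R$, which gives $J\subseteq M$.

The set $E_d$ consists of loops at elements and of disjoint copies of $\Gamma$. Each copy was created for an atom of $A$. By Lemma 6, all other $d$-arcs of $M$ end at $\top$. So only elements have $d$-loops, and each strongly connected component of the $d$-arcs is a single element or a copy of $\Gamma$.

The set $E_c$ is symmetric, joins only ports to elements, and gives each port at most one neighbour. So the set $T$ of terms reachable from $\top$ in $E_c$ consists of $\top$ and the ports joined to $\top$. By Lemma 6, two terms with $c$-arcs in both directions in $M$ are joined in $E_c$ or both lie in $T$.

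Let $\mu$ match the encoding of $P(\vec v)$ in $M$. Each $\mu(v_i)$ has a $d$-loop, so it is an element. The ports are mapped into one strongly connected component of the $d$-arcs. There are two cases.

- *The ports are mapped to one element $u$.* No two elements are joined in $E_c$, so $u$ and all $\mu(v_i)$ lie in $T$. Hence every $\mu(v_i)$ is $\top$.
- *The ports are mapped into the copy of $\Gamma$ created for an atom $P'(\vec b)\in A$.* By Lemma 7, each port goes to the port with the same number. Port $\pi(P,i)$ of this copy occurs in $c$, so $P'=P$ and its neighbour in $E_c$ is $b_i$. Either $\mu(v_i)=b_i$, or this port and $\mu(v_i)$ both lie in $T$. In the latter case $\mu(v_i)=\top=b_i$.

In both cases $P(\mu(\vec v))\in A$. So every trigger that fires in $M$ corresponds to one that fires in $A$, and its output is in $M$.

*Part 2.* Encode $P(v_1,\dots,v_k)$ by the patterns $c{:}(e,P_i,v_i)$ for $1\le i\le k$. Here the $P_i$ are distinct fresh URIs, and $e$ is a fresh variable that is existential in heads.

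In $I^*$, every triple either lies in $K^3$ or has as its subject a null created for such an $e$. The RDF rule adds nothing, because all predicates lie in $K$. By induction, the atoms whose encodings match in $I^*$ are exactly those of the Skolem chase of $\Sigma$ on the database of all atoms over $K$. Each trigger of that chase accounts for finitely many quads. So $I^*$ is finite iff that chase is finite. That chase contains $A$, so it is finite iff $\Sigma$ terminates on all databases. Lemma 1 completes the proof. ∎

## B Proofs of Section 4

### 2EXPTIME-Hardness of Universal Termination

Boolean conjunctive query entailment from a database $D$ under a weakly acyclic set $\Sigma$ is 2EXPTIME-hard [7]. Any occurrence of a constant in a rule can be replaced by a fresh variable that is restricted in the body by a unary database predicate. By adding one rule, we may assume that the query is $\exists x\,Goal(x)$. Both steps preserve weak acyclicity.

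Weak acyclicity [14] gives each position $(P,i)$ a rank $\mathrm{rk}(P,i)\in\mathbb N$ with the following property. In each rule, the rank of a body position of a frontier variable $x$ is at most the rank of every head position of $x$. It is also strictly smaller than the rank of every head position of an existential variable.

**Construction.** We use a single context. Give each predicate an extra position 0, which will hold an *anchor*. Assign to the positions $(P,i)$ pairwise disjoint pairs $\{j,j+1\}\subseteq\{1,\dots,N-1\}$. The two vertices of a pair have no common out-neighbour in $\Gamma$.

For a variable $w$, the encoding $enc_w(P(v_1,\dots,v_k))$ consists of

- a copy of $\Gamma$ on fresh ports;
- arcs from both ports of $(P,0)$ to $w$, and from both ports of $(P,i)$ to $v_i$ for $1\le i\le k$;
- an arc from each $v_i$ to $w$.

Sets of atoms are encoded atom by atom, with the same $w$. For each rule of $\Sigma$, the set $R$ contains the BR from $enc_w(body)$ to $enc_w(head)$. Its frontier is the old frontier together with $w$. In addition, $R$ contains the *restart rule*

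$$enc_w(Goal(x))\ \to\ \exists w'\,\exists\ldots\ \ (w',w,w),\ enc_{w'}(D),$$

in which the constants of $D$ and the head ports are existential variables. Its frontier is $w$. Let $g=f_{w'}$.

The construction takes polynomial time. We show that $J$ is infinite iff the query is entailed. By Lemma 2, and since 2EXPTIME is closed under complement, this proves hardness.

**If the query is entailed.** Say that an atom *holds at* a term $u$ if its encoding can be matched in $J$ with $w$ mapped to $u$. The atoms that hold at any fixed $u$ form a model of $\Sigma$.

If the restart rule fires at $u$, then a copy of $D$ holds at $g(u)$. So some $Goal$ atom holds at $g(u)$, and the restart rule fires at $g(u)$. It fires at $\top$, by mapping all body variables to $\top$. Hence all terms $g^i(\top)$ occur in $J$.

**If the query is not entailed.** Put $u^*=g(\top)$. Build $J$ by applying triggers one at a time in a fair order, closing under (N1)–(N3) after each. Each encoded head atom of an applied trigger creates its own copy of $\Gamma$. Attach to this copy the *record* $P(u;b_1,\dots,b_k)$, which lists the anchor and the arguments of the atom. We maintain three invariants.

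- **(I1)** The restart rule has been applied only at $\top$, and every anchor is $\top$ or $u^*$.
- **(I2)** Each $b_i$ is $\top$, a null for an existential variable of $\Sigma$, or a null for a constant of $D$. Its depth is at most $\mathrm{rk}(P,i)+2$.
- **(I3)** If $u=u^*$, then no $b_i$ is $\top$, and $P(\vec b)$ belongs to the Skolem chase of $\Sigma$ on $D$. Here we read $f_a(\top)$ as the constant $a$ of $D$, and drop the anchor argument from the other Skolem symbols.

Assume that the invariants hold, and let $E$ be the set of arcs output so far. It consists of

- the copies of $\Gamma$;
- arcs from ports to entries of their own record;
- the arcs from $b_i$ to $u$ for each record;
- possibly the arc from $u^*$ to $\top$.

By (I1) and (I3), no arc of $E$ leads from $\top$ to another term. By Lemma 6, every arc of $G(E)$ outside $E$ therefore ends at $\top$. So the only strongly connected components that contain an arc are $\{\top\}$ and the copies of $\Gamma$.

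Consider a match $\mu$ of $enc_w(P(\vec v))$. If it maps the ports to $\top$, it also maps $w$ and all $v_i$ to $\top$. Otherwise, by Lemma 7, it maps the ports identically onto a copy of $\Gamma$. In that copy, the only common out-neighbours of the two ports of $(P,i)$ are $\top$ and, if the record has predicate $P$, its entry at position $i$. We conclude:

> The tuple $(\mu(w);\mu(\vec v))$ consists entirely of $\top$, or arises from a $P$-record by replacing some entries by $\top$.

In particular $\mu(w)\in\{\top,u^*\}$. If $\mu(w)=u^*$, then the arcs from $v_i$ to $w$ exclude $\mu(v_i)=\top$, so the tuple is exactly a record with anchor $u^*$.

We now check that the next trigger preserves the invariants.

*The restart rule.* The query is not entailed, so by (I3) no $Goal$ record has anchor $u^*$. The rule can thus fire only at $\top$. It then creates the records of $D$ with anchor $u^*$ and entries of depth 1. These satisfy the invariants.

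*A BR that comes from $\Sigma$.* The anchor is $\top$ or $u^*$, so (I1) is kept. If it is $u^*$, all body atoms are records with that anchor. The trigger then mirrors a step of the chase on $D$, so (I3) is kept.

For (I2), consider a head position of rank $\ell$. A frontier value placed there is $\top$ or an entry of a record at a position of rank at most $\ell$. So it is of a permitted kind and has depth at most $\ell+2$. A new null placed there has as arguments the anchor, of depth at most 1, and frontier values from positions of rank below $\ell$, of depth at most $\ell+1$. Its depth is therefore at most $\ell+2$.

So the invariants hold throughout. They bound the depth of all frontier values, and hence of all terms of $J$. Therefore $J$ is finite. ∎
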